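# A One-Lemma Analysis of Greedy Power Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy Power Density is an algorithm for monotone submodular maximization under a budget $b$. It ranks elements by marginal gain divided by the $\theta$-th power of cost. For $\theta\in[0,1]$ and costs in $[1,r]$ with $r\le b$, we derive its known approximation guarantee from a single lemma: an explicit potential never increases during the run. The proof also extends the sharper form of the guarantee, previously stated for $\theta=0$, to all $\theta\in[0,1]$. With adversarial tie-breaking, this sharper form is exact when $r\le b/\lfloor b\rfloor$.

## Introduction

Let $V$ be a finite set, and let $f:2^V\to\mathbb R_{\ge0}$ be monotone and submodular with $f(\emptyset)=0$. The costs, the cost ratio $r$ and the budget $b$ satisfy $1\le c(v)\le r\le b$ for all $v\in V$. Write $c(S):=\sum_{v\in S}c(v)$ and $f(v\mid S):=f(S\cup\{v\})-f(S)$. Let $OPT$ maximize $f$ among the sets of cost at most $b$.

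Fix $\theta\in[0,1]$. Greedy Power Density starts from $S=\emptyset$. As long as some element outside $S$ fits in the remaining budget, it adds one that maximizes $f(v\mid S)/c(v)^\theta$ among those that fit, breaking ties arbitrarily. Equivalently, it examines elements in order of current power density and discards those that do not fit, since they cannot fit later either.

The guarantee is expressed through

$$A:=\min\{\lfloor b\rfloor r^\theta,\ \lfloor b\rfloor^{1-\theta}b^\theta\},\qquad B:=\max\{\lfloor b/r\rfloor,\ \alpha_1(r,b)/r^{1-\theta}\},$$

where $\alpha_1(r,b):=b-r$ if $b<r\lfloor b\rfloor$, and $\alpha_1(r,b):=\lfloor b\rfloor$ otherwise. Theorem A.9 of [1] gives the approximation ratio $1-e^{-\gamma(\theta)}$ with $\gamma(\theta):=B/A$. For $\theta=0$ it gives the sharper ratio $1-(1-1/A)^B$. We prove the sharper ratio for every $\theta\in[0,1]$, which yields both statements.

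**Earlier work.** Comparing one greedy gain with the remaining gap to the optimum is the method of Nemhauser, Wolsey and Fisher [2], and it is used here too. Bounds of the shape $1-(1-1/A)^B$ for integer costs occur in Sviridenko's analysis [4], which builds on Wolsey [3]. Lin and Bilmes [5] studied the power-density rule and gave a product-form bound for its partial solutions, with a denominator like the second term of $A$. These attributions are from memory, and no proof below depends on them.

For $\theta=1$, Tang et al. [6, Lemma 3.1] bound the value of a greedy prefix by directly iterating the decay of the gap. Baliga, Xie and Byju [7] record the ratio $1-e^{-(1-r/b)}$ for $\theta=1$. They also show that no other exponent gives a constant ratio over all instances.

**What is simplified.** The only earlier proof of the full theorem that we know is in [1]. It uses eight lemmas and has two stages. It first bounds the value of the prefix built before an optimal element is discarded, and then estimates the length, cost and power cost of that prefix. Iterating as in [6] would shorten the first stage, but would leave the second stage and the separate treatment of $\theta=0$.

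Our proof regards the exponent $B$ as a function of the *unspent* budget. The guarantee then becomes an invariant that is checked on a single iteration, so no prefix has to be chosen or measured. Bernoulli's inequality handles both terms of $A$ in one estimate. It also removes the special case $\theta=0$ and the need to check that $c(v)^\theta\le A$.

## A Analysis by a Potential Function

We use Bernoulli's inequality in its two directions. For $t\ge0$, with the convention $0^0=1$,

$$t^p\le 1-p+pt\quad(0\le p\le1),\qquad\quad t^p\ge 1-p+pt\quad(p\ge1).\tag{1}$$

Put $m:=\lfloor b\rfloor$ and $s:=\min\{r,b/m\}$. Then $A=ms^\theta\ge1$, so $q:=1-1/A$ lies in $[0,1)$. Since $OPT$ is feasible and all costs lie in $[1,r]$,

$$|OPT|\le m,\qquad c(OPT)\le\min\{mr,b\}=ms.\tag{2}$$

For $x\ge0$, let

$$h(x):=\max\left\{\left\lfloor \frac xr\right\rfloor,\ \frac{x-r}{r^{1-\theta}}\right\},$$

and note that $h(x)=0$ when $x<r$. The *gap* and the *potential* of a feasible set $S$ are

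$$\Delta(S):=f(OPT)-f(S)\ge0,\qquad \Phi(S):=q^{\,h(b-c(S))}\,\Delta(S).$$

**LEMMA A.1.** *Whenever Greedy Power Density adds an element $u$ to its current set $S$, we have $\Phi(S\cup\{u\})\le\Phi(S)$.*

PROOF. Let $x:=b-c(S)$. If $x<r$, the exponent of $q$ is zero in both potentials, and the claim follows from the monotonicity of $f$.

Suppose $x\ge r$. Put $w:=c(u)^\theta\ge1$ and $\rho:=f(u\mid S)/w\ge0$. Every element outside $S$ fits, and elements of $S$ have zero gain, so $f(v\mid S)\le\rho\,c(v)^\theta$ for all $v\in V$. Hence

$$\begin{aligned}
\Delta(S)&\le\sum_{v\in OPT}f(v\mid S)\le\rho s^\theta\sum_{v\in OPT}\left(\frac{c(v)}s\right)^{\theta}\\
&\le\rho s^\theta\sum_{v\in OPT}\left(1-\theta+\theta\,\frac{c(v)}s\right)\le\rho s^\theta m=\rho A.
\end{aligned}$$

The first inequality uses monotonicity and submodularity, the third uses (1), and the fourth uses (2). Applying (1) again, with $t=q$ and $p=w$, gives

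$$\Delta(S\cup\{u\})=\Delta(S)-\rho w\le\left(1-\frac wA\right)\Delta(S)\le q^{w}\Delta(S).$$

Spending $c(u)\le r$ lowers the first term in $h$ by at most $1\le w$, and lowers the second by $c(u)/r^{1-\theta}\le w$. Thus $h(x-c(u))+w\ge h(x)$, and

$$\Phi(S\cup\{u\})\le q^{\,h(x-c(u))+w}\Delta(S)\le q^{\,h(x)}\Delta(S)=\Phi(S).\qquad\square$$

Comparing the potential at the two ends of the run gives the main result.

**THEOREM A.2** (contains Theorem A.9 of [1]). *Let $f$ be monotone and submodular with $f(\emptyset)=0$, let $1\le c(v)\le r\le b$ for all $v\in V$, and let $\theta\in[0,1]$. The output $G$ of Greedy Power Density satisfies*

$$f(G)\ge\left[1-\left(1-\frac1A\right)^{B}\right]f(OPT)\ge\left(1-e^{-\gamma(\theta)}\right)f(OPT).$$

PROOF. If $G=V$, then $\Delta(G)=0$. Otherwise some element does not fit, so $b-c(G)<r$. In both cases $\Delta(G)=\Phi(G)$, and Lemma A.1 gives

$$\Delta(G)=\Phi(G)\le\Phi(\emptyset)=q^{\,h(b)}f(OPT).$$

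Moreover, $h(b)=B$. For $b<rm$ this is the definition of $B$. For $b\ge rm$ both sides equal $m$, because $\lfloor b/r\rfloor=m$, $b-r\le m$ and $r^{1-\theta}\ge1$. This proves the first inequality, and the second follows from $q\le e^{-1/A}$. $\square$

## B Corollaries and Tightness

We keep the assumptions of Theorem A.2. The first lemma shows that its bound can be attained, and the second recovers the corollaries in [1, Appendix B].

**LEMMA B.1.** *Let $1\le r\le b/\lfloor b\rfloor$ and $\theta\in[0,1]$. For some instance and some way of breaking ties, $f(G)/f(OPT)=1-(1-1/A)^B$.*

PROOF. Here $A=mr^\theta$ and $B=m$. Let $V$ be the disjoint union of a set $U$ of $m$ elements of cost $1$ and a set $O$ of $m$ elements of cost $r$. For a set $S$ with $|S\cap U|=i$ and $|S\cap O|=j$, define

$$f(S):=1-q^{i}(1-j/m).$$

A new element of $U$ gains $q^i(1-j/m)/A$, and a new element of $O$ gains $q^i/m$. Both gains are nonnegative and nonincreasing in $i$ and $j$, so $f$ is monotone and submodular. The set $O$ is feasible and has the maximum value $1$.

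While $j=0$, all remaining elements have the same power density $q^i/A$. The algorithm may therefore take all of $U$. It then stops because $b-m<1$, and its value is $1-q^m$. $\square$

**LEMMA B.2.** *Let $k:=\lfloor b/r\rfloor$. The approximation ratio of Greedy Power Density is at least $1-(1-1/m)^k$ for $\theta=0$, and at least $1-e^{-(1-r/b)}$ for $\theta=1$.*

PROOF. Apply Theorem A.2, recalling that $B=h(b)$. For $\theta=0$ we have $A=m$ and $B\ge k$. For $\theta=1$ we have $A\le b$ and $B\ge b-r$. $\square$

Lemma B.2 yields a ratio of at least $5/9$ in each of the three regions of the $(r,b)$-plane found in [1].

1. If $r\le b/\lfloor b\rfloor$, then $k=m$, and $\theta=0$ gives a ratio of at least $1-e^{-1}$.
2. If $b/r\ge(1-\ln(9/4))^{-1}$, then $e^{-(1-r/b)}\le4/9$, so $\theta=1$ suffices.
3. If $k\ge2$ and $m\le k+1$, then $(1+1/k)^{k/2}\ge3/2$ by (1). Hence $(1-1/m)^k\le(1+1/k)^{-k}\le4/9$, so $\theta=0$ suffices.

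## References

[1] The source paper, Appendix A, "Analysis of Greedy Power Density," and Appendix B, "Corollaries of Greedy Power Density." Its Theorem A.9 is Theorem 2.2 of its main text. Only the appendices were available, and the algorithm and normalization above follow them.

[2] G. L. Nemhauser, L. A. Wolsey and M. L. Fisher. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming* 14 (1978), 265–294.

[3] L. A. Wolsey. Maximising real-valued submodular functions: primal and dual heuristics for location problems. *Mathematics of Operations Research* 7 (1982), 410–425.

[4] M. Sviridenko. A note on maximizing a submodular set function subject to a knapsack constraint. *Operations Research Letters* 32 (2004), 41–43.

[5] H. Lin and J. Bilmes. Multi-document summarization via budgeted maximization of submodular functions. *NAACL-HLT* (2010), 912–920.

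[6] J. Tang, X. Tang, A. Lim, K. Han, C. Li and J. Yuan. Revisiting modified greedy algorithm for monotone submodular maximization with a knapsack constraint. *Proc. ACM Meas. Anal. Comput. Syst.* 5(1) (2021), Article 8.

[7] K. Baliga, A. Xie and A. Byju. Greedy+Singleton for knapsack-constrained monotone submodular maximization has approximation ratio exactly $\beta^\star\approx0.42944$. arXiv:2611.13575 (2026).
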